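\documentclass[twoside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ri}{\operatorname{ri}}

\title{\sc price-dependent permanent impact and price manipulation in the presence of fixed transaction cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which permanent price impact functions exclude price manipulation when the impact depends on the current price. The prices of $d$ assets lie in an open convex set $D$. Orders of every size and sign can be filled, each pays a fixed cost $k\geq0$, the impact is continuous, and two simultaneous orders move the price as their sum does. Between orders the price is a driftless diffusion. We call the impact manipulation-free if no round trip has positive expected profit, whatever the volatility. Suppose that $D$ contains no line. We prove that, for every $k$, the prices that can be reached by trading under such an impact form a translated simplicial cone. Hence no order can move the price of a portfolio whose price is bounded, such as a put. Moreover, a manipulation-free impact in which every nonzero order moves prices exists only if $D$ is an affine image of the open orthant. For $k=0$ and any $D$, we characterize all manipulation-free impacts in which every nonzero order moves prices: the marginal impact matrix must be symmetric, positive definite and convex in the price. This is the nonnegative cross-curvature condition of optimal transport.
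\end{abstract}

\pagestyle{myheadings}
\markboth{PERMANENT IMPACT AND PRICE MANIPULATION}{PERMANENT IMPACT AND PRICE MANIPULATION}

\section{Introduction}

Every model of optimal execution has to specify how an order moves prices, and not every specification makes sense. If a sequence of purchases and sales that ends with no position earns money on average, then the model pays the investor for her own impact. \citet{HS} call this price manipulation. They show that a time-independent permanent impact that is added to the price must be linear in the order, and symmetric across assets. This is the usual justification for the linear permanent impact of \citep{BL,AC}. Analogous restrictions for transient impact are found in \citep{Gatheral,AKS,SL} and, recently, in \citep{Lee}. Liquidity that varies exogenously is treated in \citep{FSU,AKU}, and \citet{ISB} give conditions on impact and execution prices in a replication model.

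An additive linear impact can push a price to any level. It cannot respect the facts that a stock has a positive price, that a put is worth less than its strike, or that a covariance matrix is positive. For such markets the impact has to depend on the price. \citet{Junca} studies execution with a fixed transaction cost and a general post-trade price $\alpha(\zeta,p)$, where $\zeta$ is the order and $p$ the pre-trade price. His structural assumption is that two simultaneous orders act as their sum, and he motivates it as a protection against manipulation. His investor only sells, so round trips are not examined. Price-dependent permanent impact also appears in \citep{GZ}, where it is multiplicative, and in the hedging model of \citep{BLZ}.

With several assets, instantaneous round trips are known to force the price to be the gradient of a potential. Versions of this fact appear in \citep{ACV,Bilarev,Lee}. It leaves a great deal of freedom, because every open convex set is the range of the gradient of a smooth strictly convex function. But an investor can also wait. She can move the price where the impact is large, let the price fluctuate, and unwind where the impact is small. To our knowledge, the restrictions that such strategies put on a price-dependent permanent impact have not been determined.

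In this paper we determine them in the model of \citep{Junca}, extended to $d$ assets and to purchases. Prices lie in an open convex set $D$, all orders can be filled, and the price is a driftless diffusion between orders. We require that there be no manipulation for any nondegenerate volatility. The main results are the following.
\begin{enumerate}
\item Let $D$ contain no line, as is the case when prices are bounded below, and let the fixed cost be arbitrary. Then the set of prices that can be reached by trading from any given price is a translated simplicial cone (Theorem \ref{cone}). Only continuity of $\alpha$ and the composition rule are assumed, and only round trips of three orders are used. It follows that portfolios with bounded prices have no permanent impact at all. It also follows that an impact in which every nonzero order moves prices exists exactly when $D$ is an affine image of the open orthant.
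\item If $D$ is bounded and every nonzero order moves prices, then manipulation is possible for \emph{each} volatility, each initial price and each fixed cost (Theorem \ref{bounded}).
\item Let the fixed cost be zero and let every nonzero order move prices. Then $\alpha$ is manipulation-free if and only if $\Gamma(p)=-\partial_\zeta\alpha(0,p)$ exists, is symmetric positive definite, and is convex in $p$ (Theorem \ref{char}). Differentiability is part of the conclusion.
\end{enumerate}
The condition in the third result is the nonnegative cross-curvature of \citet{KM}, a strengthening of the condition of \citet{MTW} for the regularity of optimal transport. For smooth potentials one equivalence in Theorem \ref{char} is due to Kim and McCann; see Remark \ref{mtw}. The use of the liquidation value as a supermartingale goes back to \citep{Bank}.

Section 2 sets up the model and proves the results that hold for any fixed cost. Section 3 treats zero cost. There we also find all impact functions for which the explicit solution of the execution problem in \citep{Junca} remains valid. Section 4 removes the composition rule when the cost is zero and the impact is regular. Examples are given in Section 5, and Section 6 concludes.

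\section{Impulse control model}

Let $D\subset\R^d$ be a nonempty open convex set. Its elements are the possible price vectors, in units of the cash account. A \emph{volatility} is a smooth map $\sigma:D\to\R^{d\times d'}$, for some $d'$, such that $\sigma\sigma^\top$ is positive definite everywhere. When the investor does not trade, the price follows
\begin{equation}\label{sde}
dP_t=\sigma(P_t)\,dB_t,
\end{equation}
where $B$ is a $d'$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. We write $\E_p$ for expectations under \eqref{sde} with $P_0=p$. If $G$ is open with compact closure in $D$, then $\tau_G$ denotes the exit time from $G$. It is a.s.\ finite.

An order is a vector $\zeta\in\R^d$ of shares sold, so negative entries are purchases. It moves the price from $p$ to $\alpha(\zeta,p)$.

\begin{definition}
An \emph{impact function} is a continuous map $\alpha:\R^d\times D\to D$ such that $\alpha(0,p)=p$ and
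\begin{equation}\label{comp}
\alpha(\zeta_1,\alpha(\zeta_2,p))=\alpha(\zeta_1+\zeta_2,p)
\end{equation}
for all $\zeta_1,\zeta_2,p$. It is \emph{nondegenerate} if $\alpha(\zeta,p)\neq p$ for all $\zeta\neq0$ and $p\in D$.
\end{definition}

No monotonicity is assumed. Fix $p_*\in D$ and put
$$f(z)=\alpha(-z,p_*),\qquad O=f(\R^d).$$
Thus $O$ is the set of prices that can be reached from $p_*$ by trading, and \eqref{comp} gives
\begin{equation}\label{shift}
\alpha(\zeta,f(z))=f(z-\zeta).
\end{equation}
The sets $O$ partition $D$ as $p_*$ varies. If $\alpha$ is nondegenerate, then $f$ is injective, so by invariance of domain each of these sets is open. Since $D$ is connected, in that case $f$ is a homeomorphism from $\R^d$ onto $D$.

\subsection{Price manipulation}

A \emph{strategy} consists of a deterministic number $M$, a.s.\ finite stopping times $\tau_1\leq\dots\leq\tau_M$, and bounded $\mathcal F_{\tau_j}$-measurable orders $\zeta_j$. Let $P_j^-$ and $P_j^+=\alpha(\zeta_j,P_j^-)$ be the prices just before and just after the $j$th order. Simultaneous orders are applied one after the other. We require the price to stay in a compact subset of $D$ up to the last order. This excludes doubling strategies and makes the behavior of \eqref{sde} at $\partial D$ irrelevant. As in \citep{Junca}, an order is executed at the post-trade price and pays a fixed cost $k\geq0$. The expected profit is
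$$J=\E\Big[\sum_{j=1}^M\big(\zeta_j\cdot P_j^+-k1_{\{\zeta_j\neq0\}}\big)\Big].$$

\begin{definition}\label{free}
A \emph{manipulation} is a strategy with $\sum_j\zeta_j=0$ and $J>0$. The impact is \emph{manipulation-free at cost $k$} if there is no manipulation, for any volatility and any initial price.
\end{definition}

\begin{remark}\label{start}
The initial price is unimportant. All manipulations that we construct consist of deterministic orders at time $0$, a wait until $\tau=T\wedge\tau_G$ with $T\in[0,\infty]$, and further deterministic orders. For continuous $\varphi$ the map $p\mapsto\E_p[\varphi(P_\tau)]$ is continuous in $G$, by interior regularity for uniformly parabolic and elliptic equations. So such a strategy is profitable from all initial prices in some closed ball. From any other price the investor waits until the price hits this ball or leaves a large convex set with compact closure in $D$, and trades only in the first case. That case has positive probability, so she obtains a manipulation with the same volatility.
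\end{remark}

The next lemma says that waiting can split a price into any finite convex combination. It is proved in Appendix \ref{app}.

\begin{lemma}\label{wait}
Let $\varphi:D\to\R$ be continuous, let $p=\sum_i\theta_ip_i$ be a finite convex combination of points of $D$, and let $\epsilon>0$. There are a volatility and a time $\tau=T\wedge\tau_G$, with $p\in G$, such that
$$\E_p[\varphi(P_\tau)]\geq\sum_i\theta_i\varphi(p_i)-\epsilon.$$
\end{lemma}

\subsection{A bound from three orders}

For $z,w\in\R^d$ define
$$K(z,w)=(z-w)\cdot(f(z)-f(w))+3k.$$
What matters in the following bounds is that $K$ does not depend on the position $x$.

\begin{lemma}\label{three}
Let $x,z,w\in\R^d$.
\begin{enumerate}
\item[(i)] If there is no manipulation for the volatility $\sigma$, then for every time $\tau=T\wedge\tau_G$ with $f(z)\in G$,
\begin{equation}\label{threeE}
\E_{f(z)}[x\cdot\alpha(x,P_\tau)]\leq x\cdot f(w)+K(z,w).
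\end{equation}
In particular, for all $y\in\R^d$,
\begin{equation}\label{coer}
y\cdot f(z+y)\geq y\cdot f(w)-K(z,w).
\end{equation}
\item[(ii)] If $\alpha$ is manipulation-free at cost $k$ and $f(z)=\sum_i\theta_ip_i$ is a finite convex combination of points of $D$, then
\begin{equation}\label{threeC}
\sum_i\theta_i\,x\cdot\alpha(x,p_i)\leq x\cdot f(w)+K(z,w).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Start at the price $f(z-x)$. Buy $x-(z-w)$ shares, which moves the price to $f(w)$. Then buy $z-w$ shares, which moves it to $f(z)$. The investor now holds $x$ and, apart from fixed costs, has paid
$$(x-(z-w))\cdot f(w)+(z-w)\cdot f(z)=x\cdot f(w)+K(z,w)-3k.$$
She waits until $\tau$ and sells $x$ in one order. This round trip is not profitable, which gives \eqref{threeE}. Taking $\tau=0$ and $x=-y$ gives \eqref{coer}. Part (ii) follows from \eqref{threeE} and Lemma \ref{wait}.
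\end{proof}

\subsection{Reachable prices}

We can now prove the main theorem. The idea is that near the extreme points of the set of reachable prices, and far out along its extreme rays, an order cannot push the price very far against the investor. If these regions are too numerous, waiting protects her from her own impact, and \eqref{threeC} fails.

We use the following facts from \citep[Theorems 18.5 and 18.6, Corollary 18.7.1]{Rock}. Let $C$ be a nonempty closed convex set that contains no line, with recession cone $R$. Then $C$ is the sum of $R$ and the convex hull of its extreme points. The exposed points of $C$ are dense among its extreme points. The cone $R$ is the closure of the convex cone generated by its exposed rays. We write $\ri C$ for the relative interior of $C$.

\begin{theorem}\label{cone}
Assume that $D$ contains no line. Let $k\geq0$, and let $\alpha$ be an impact function that is manipulation-free at cost $k$. Then for every $p_*\in D$ there are $m\in\{0,\dots,d\}$, $v\in\R^d$ and linearly independent vectors $r_1,\dots,r_m$ such that
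$$\{\alpha(\zeta,p_*):\zeta\in\R^d\}=\Big\{v+\sum_{i=1}^mt_ir_i:\ t_1,\dots,t_m>0\Big\}.$$
\end{theorem}

\begin{proof}
Let $C$ be the closed convex hull of $O$, and let $h(n)=\sup_{q\in C}n\cdot q$. Since $C\subset\bar D$, it contains no line. We may assume that $C$ is not a single point.

\emph{Step 1: large orders.} Put $y=sn$ in \eqref{coer}, divide by $s$, let $s\to\infty$ and take the supremum over $w$. Since $n\cdot f\leq h(n)$, we obtain
\begin{equation}\label{limit}
\lim_{s\to\infty}n\cdot f(z+sn)=h(n)\qquad\text{for all }z,n\in\R^d.
\end{equation}

\emph{Step 2: interior prices are reached by bounded orders.} Let $p\in\ri C$. We claim that there are $\delta,\rho>0$ such that
\begin{equation}\label{local}
\{p'\in C:|p'-p|\leq\delta\}\subset f(\{|z|\leq\rho\}).
\end{equation}
Let $E$ be the linear space parallel to the affine hull of $C$. Since $\ri C=\ri\conv O$, there are $\delta>0$ and finitely many $w_j$ such that $\conv\{f(w_j)\}$ contains the ball of radius $2\delta$ about $p$ in $p+E$. Let $K_0=\max_jK(0,w_j)$. For $p'\in C$ with $|p'-p|\leq\delta$ and $y\in E$, inequality \eqref{coer} with $z=0$ gives
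$$y\cdot(f(y)-p')\geq\max_j\,y\cdot(f(w_j)-p')-K_0\geq\delta|y|-K_0.$$
Take $\rho>|K_0|/\delta$. The continuous map $y\mapsto f(y)-p'$ from $E$ to $E$ points outward on the sphere of radius $\rho$. By Brouwer's theorem it vanishes somewhere in the ball. This proves \eqref{local}.

In particular $\ri C\subset O$. Each map $\alpha(\zeta,\cdot)$ is continuous and injective, and sends $\ri C$ into $O\subset p+E$. By invariance of domain the images are open in $p+E$, and they cover $O$. Therefore $O=\ri C$.

\emph{Step 3: a representation.} Let $R$ be the recession cone of $C$. By the facts recalled above, the sum of the convex hull of the exposed points of $C$ and the convex cone generated by the exposed rays of $R$ is dense in $C$. This sum is convex, so it contains $\ri C$. Fix $p\in\ri C$, with $\delta$ and $\rho$ as in \eqref{local}, and write
$$p=v+\sum_{i=1}^mc_ir_i,\qquad v=\sum_j\theta_jv_j.$$
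Here the second sum is a finite convex combination of exposed points of $C$, the $c_i$ are positive, and the $r_i$ are unit vectors generating exposed rays of $R$. By Carath\'eodory's theorem for cones we may take the $r_i$ linearly independent. We allow $m=0$.

\emph{Step 4: the main estimate.} We claim that
\begin{equation}\label{claim}
x\cdot r_i>0\text{ for all }i\quad\Longrightarrow\quad x\cdot v\leq x\cdot q\text{ for all }q\in O.
\end{equation}
Fix such an $x$.

For each $j$ choose $n_j$ such that $v_j$ is the only maximizer of $q\mapsto n_j\cdot q$ on $C$. Every maximizing sequence converges to $v_j$. Indeed, otherwise the points at some fixed distance from $v_j$ on the segments toward a subsequence would form a bounded maximizing sequence, and its limit points would be other maximizers. So \eqref{limit} gives
\begin{equation}\label{point}
f(z+sn_j)\to v_j\quad\text{as }s\to\infty,\text{ for every }z.
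\end{equation}

For each $i$ choose $u_i$ with $u_i\cdot r_i=0$ and $u_i\cdot r<0$ for all other unit vectors $r\in R$. For $\eta>0$ put
$$n_i'=u_i+\eta r_i,\qquad\Sigma_i=\{r\in R:|r|=1,\ n_i'\cdot r\geq0\}.$$
The set $\Sigma_i$ is compact and is contained in $\{r\in R:|r|=1,\ u_i\cdot r\geq-\eta\}$, which decreases to $\{r_i\}$ as $\eta\downarrow0$. Fix $\eta$ so small that $x\cdot r>0$ on every $\Sigma_i$ and
\begin{equation}\label{small}
\sum_ic_i\max_{r\in\Sigma_i}|r-r_i|<\delta.
\end{equation}
Since $n_i'\cdot r_i=\eta>0$, we have $h(n_i')=\infty$. By \eqref{limit}, $n_i'\cdot f(z+sn_i')\to\infty$ for every $z$. Hence $|f(z+sn_i')|\to\infty$. Every limit point of the direction of $f(z+sn_i')$ lies in $R$, and therefore in $\Sigma_i$. In particular
\begin{equation}\label{ray}
x\cdot f(z+sn_i')>0\quad\text{for all large }s,\text{ for every }z.
\end{equation}

Now set $a_j(s)=f(sn_j)$, $b_i(s)=f(sn_i')$, $\epsilon_i(s)=c_i/|b_i(s)|$ and $\epsilon(s)=\sum_i\epsilon_i(s)$. Then $\epsilon(s)\to0$, so for large $s$
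$$p(s)=(1-\epsilon(s))\sum_j\theta_ja_j(s)+\sum_i\epsilon_i(s)b_i(s)$$
is a convex combination of points of $O$. By \eqref{point} and \eqref{small}, $|p(s)-p|<\delta$ for large $s$. By \eqref{local}, $p(s)=f(z_s)$ with $|z_s|\leq\rho$.

Fix $w\in\R^d$ and $t>0$, and let $K_w=\max_{|z|\leq\rho}K(z,w)$. Apply \eqref{threeC} to this convex combination with the position $tx$, use \eqref{shift}, and divide by $t$:
$$(1-\epsilon(s))\sum_j\theta_j\,x\cdot f(sn_j-tx)+\sum_i\epsilon_i(s)\,x\cdot f(sn_i'-tx)\leq x\cdot f(w)+\frac{K_w}{t}.$$
Let $s\to\infty$. The first term tends to $x\cdot v$ by \eqref{point}, and the second is eventually nonnegative by \eqref{ray}. Thus $x\cdot v\leq x\cdot f(w)+K_w/t$. Letting $t\to\infty$ proves \eqref{claim}.

\emph{Step 5: conclusion.} The $r_i$ are linearly independent, so by continuity the conclusion of \eqref{claim} holds whenever $x\cdot r_i\geq0$ for all $i$. By Farkas' lemma, $O$ is contained in the closed set $\{v+\sum_it_ir_i:t_i\geq0\}$. This set is contained in $C$, because $v\in C$ and $r_i\in R$. So it equals $C$, and $O=\ri C$ has the stated form.
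\end{proof}

\begin{cor}\label{nogo}
Assume that $D$ contains no line, and let $k\geq0$.
\begin{enumerate}
\item[(i)] Let $x$ be a portfolio whose price $x\cdot p$ is bounded on $D$. If $\alpha$ is manipulation-free at cost $k$, then $x\cdot\alpha(\zeta,p)=x\cdot p$ for all $\zeta$ and $p$.
\item[(ii)] There is a nondegenerate impact function on $D$ that is manipulation-free at cost $k$ if and only if $D$ is the image of $(0,\infty)^d$ under an invertible affine map.
\end{enumerate}
\end{cor}

\begin{proof}
In (i), boundedness forces $x\cdot r_i=0$ for all $i$, so $x\cdot p$ is constant on each reachable set. In (ii), nondegeneracy gives $O=D$, which proves necessity. Conversely, on the orthant $\alpha_i(\zeta,p)=p_ie^{-\zeta_i}$ is manipulation-free at cost $0$ by Theorem \ref{char} below, whose proof does not use this corollary. It is then manipulation-free at any cost. Finally, the change of variables $p\mapsto Ap+b$, $\zeta\mapsto(A^\top)^{-1}\zeta$ preserves the profit of every round trip.
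\end{proof}

\subsection{Bounded price domains}

When Theorem \ref{cone} yields a manipulation, the volatility may depend on $\alpha$ and $k$. On a bounded domain every volatility will do.

\begin{theorem}\label{bounded}
Let $D$ be bounded and let $\alpha$ be a nondegenerate impact function. For every $k\geq0$, every volatility and every initial price there is a manipulation with at most three orders.
\end{theorem}

\begin{proof}
Fix $k$ and $\sigma$. By Remark \ref{start}, it is enough to show that the round trips in the proof of Lemma \ref{three} cannot all have $J\leq0$. Suppose that they do, so that \eqref{threeE} and \eqref{coer} hold. Let
$$h(n)=\sup_{q\in D}n\cdot q,\qquad b=\sup_{q\in D}|q|,\qquad\omega=\min_{|n|=1}\big(h(n)+h(-n)\big)>0.$$
Apply \eqref{coer} with $z=0$ and with $f(w)$ running through a finite $\epsilon$-net of $D$. Since $\epsilon$ is arbitrary,
\begin{equation}\label{unif}
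n\cdot f(sn)\to h(n)\quad\text{as }s\to\infty,\text{ uniformly in }|n|=1.
\end{equation}

Start the diffusion at $f(0)$, let $\tau_\rho$ be its exit time from $f(\{|z|<\rho\})$, and put $Z_\rho=f^{-1}(P_{\tau_\rho})$. Then $|Z_\rho|=\rho$. Cover the unit sphere by $N$ balls of radius $\delta=\omega/(4b)$ with centers on the sphere. For one of the centers $x$ and a sequence $\rho\to\infty$, the event $A_\rho=\{|Z_\rho/\rho-x|\leq\delta\}$ has probability at least $1/N$.

Fix $t>0$. On $A_\rho$ the direction of $Z_\rho-tx$ is within $\delta+o(1)$ of $x$. Since $|f|\leq b$ and $h$ is $b$-Lipschitz, \eqref{unif} gives
$$x\cdot f(Z_\rho-tx)\geq h(x)-2b\delta-o(1)\geq-h(-x)+\frac{\omega}{2}-o(1)\quad\text{on }A_\rho,$$
with a deterministic error term. Off $A_\rho$ the left side is at least $-h(-x)$. Now \eqref{threeE}, with the position $tx$, yields in the limit $\rho\to\infty$
$$-h(-x)+\frac{\omega}{2N}\leq x\cdot f(w)+\frac{K(0,w)}{t}.$$
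Let $t\to\infty$ and take the infimum over $w$. The right side becomes $-h(-x)$, a contradiction.
\end{proof}

\section{No transaction cost}

In this section $k=0$, and $D$ may contain lines. Orders can now be split for free. Selling $x$ at once in $N$ equal pieces gives a revenue that converges, as $N\to\infty$ and locally uniformly in $p$, to the \emph{liquidation value}
\begin{equation}\label{W}
W(x,p)=\int_0^1x\cdot\alpha(sx,p)\,ds.
\end{equation}

\subsection{Path independence}

We first record what follows from instantaneous round trips. The lemma is stated in a form that will also serve in Section \ref{general}.

\begin{lemma}\label{path}
Let $\Phi:\R^d\times D\to D$ be continuous, with $\Phi(0,p)=p$ and $\Phi(s\zeta,\Phi(t\zeta,p))=\Phi((s+t)\zeta,p)$ for all real $s,t$. Define $W$ by \eqref{W} with $\Phi$ in place of $\alpha$. Assume that
$$\sum_{j=1}^3W(\zeta_j,p_{j-1})\leq0$$
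whenever $\zeta_1+\zeta_2+\zeta_3=0$, $p_0\in D$ and $p_j=\Phi(\zeta_j,p_{j-1})$. Then $\nabla_xW=\Phi$, and $\Phi$ satisfies \eqref{comp}.
\end{lemma}

\begin{proof}
We have $W(-\zeta,\Phi(\zeta,p))=-W(\zeta,p)$. So the reversed orders, started from $p_3$, give the opposite sum, and the sum must vanish. Applying this to the orders $-(x+y),x,y$, started from $\Phi(x+y,p)$, we get
$$W(x+y,p)=W(x,p)+W(y,\Phi(x,p)).$$
Since $W(y,q)=y\cdot q+o(|y|)$, it follows that $\nabla_xW(x,p)=\Phi(x,p)$. Differentiating the same identity in $y$ then gives $\Phi(x+y,p)=\Phi(y,\Phi(x,p))$.
\end{proof}

\subsection{Characterization}

\begin{theorem}\label{char}
Let $\alpha$ be a nondegenerate impact function on $D$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\alpha$ is manipulation-free at cost $0$.
\item[(ii)] $f=\nabla F$ for a convex function $F\in C^1(\R^d)$, and $W(x,\cdot)$ is concave on $D$ for every $x\in\R^d$.
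\item[(iii)] The matrix $\Gamma(p)=-\partial_\zeta\alpha(0,p)$ exists for every $p\in D$ and is symmetric positive definite, and $p\mapsto\xi^\top\Gamma(p)\xi$ is convex for every $\xi\in\R^d$.
\end{enumerate}
If $d=1$, they are also equivalent to the absence of manipulation for any one given volatility.
\end{theorem}

\begin{proof}
Whenever $f=\nabla F$, equations \eqref{shift} and \eqref{W} give
\begin{equation}\label{WF}
W(x,f(z))=F(z)-F(z-x).
\end{equation}

\emph{(i) implies (ii).} Splitting each order into many pieces shows that the hypothesis of Lemma \ref{path} holds with $\Phi=\alpha$. Hence $F(z)=-W(-z,p_*)$ has gradient $f$. The round trip $\zeta,-\zeta$ gives $\zeta\cdot(\alpha(\zeta,p)-p)\leq0$. So $f$ is monotone and $F$ is convex.

Next, start at $\alpha(x,p)$ and buy $x$ in $N$ equal pieces, which moves the price to $p$. Wait until $\tau=T\wedge\tau_G$ and sell $x$ in $N$ equal pieces. As $N\to\infty$ we obtain
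$$\E_p[W(x,P_\tau)]\leq W(x,p).$$
By Lemma \ref{wait}, $W(x,\cdot)$ is concave. If $d=1$, the exit time from an interval $(a,b)$ splits $p$ into $a$ and $b$ for every volatility, so one volatility suffices.

\emph{(ii) implies (i).} By \eqref{WF} and the convexity of $F$,
\begin{equation}\label{block}
\zeta\cdot\alpha(\zeta,p)+W(x-\zeta,\alpha(\zeta,p))\leq W(x,p)\qquad\text{for all }\zeta,x,p.
\end{equation}
Given a round trip, let $X_j=-(\zeta_1+\dots+\zeta_j)$ and
$$Y_j=\sum_{i\leq j}\zeta_i\cdot P_i^++W(X_j,P_j^+),\qquad Y_0=0.$$
By \eqref{block}, $Y_1\leq0$ and $Y_{j+1}-Y_j\leq W(X_j,P_{j+1}^-)-W(X_j,P_j^+)$. Between the two orders the price is a bounded martingale. By the conditional Jensen inequality the last difference has nonpositive expectation. Since $X_M=0$, we conclude that $J=\E[Y_M]\leq0$.

\emph{(ii) implies (iii).} For $\epsilon\neq0$ and $p=f(z)$ define
\begin{equation}\label{Q}
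\begin{aligned}
Q_\epsilon(\xi,p)&=\frac{2}{\epsilon^2}\big[\epsilon\xi\cdot p-W(\epsilon\xi,p)\big]\\
&=\frac{2}{\epsilon^2}\big[F(z-\epsilon\xi)-F(z)+\epsilon\xi\cdot\nabla F(z)\big].
\end{aligned}
\end{equation}
This is a nonnegative convex function of $p$. By Alexandrov's theorem, for almost every $z$ it converges to a quadratic form in $\xi$ as $\epsilon\to0$. Since $f$ is a homeomorphism, the corresponding prices are dense in $D$. Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly to a convex function \citep[Theorem 10.8]{Rock}. By continuity in $p$, the limit is a quadratic form in $\xi$ at every $p$. Write it as $\xi^\top\Gamma(p)\xi$ with $\Gamma(p)$ symmetric. Then $\Gamma$ is positive semidefinite and has the required convexity. By polarization it is locally Lipschitz.

The average of $Q_\epsilon$ and $Q_{-\epsilon}$ is the second difference quotient of $F$ in the direction $\xi$. So the distributional Hessian of $F$ is the continuous function $\Gamma\circ f$. Hence $F\in C^2$ and $\Gamma(p)=-\partial_\zeta\alpha(0,p)$. Finally, $t\mapsto\alpha(t\xi,p)$ solves $\dot q=-\Gamma(q)\xi$. If $\Gamma(p)\xi=0$, this solution is constant by uniqueness, and nondegeneracy gives $\xi=0$. So $\Gamma(p)$ is positive definite.

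\emph{(iii) implies (ii).} By convexity and polarization, $\Gamma$ is locally Lipschitz. By \eqref{shift}, $f$ is differentiable with Jacobian $\Gamma\circ f$, which is continuous, symmetric and positive definite. Thus $f=\nabla F$ with $F$ convex, and $g=f^{-1}$ is $C^1$ with locally Lipschitz Jacobian $\Lambda=\Gamma^{-1}$. At a point where $\Gamma$ is differentiable, $g$ is twice differentiable, so $(\partial_a\Lambda)b=(\partial_b\Lambda)a$ for all vectors $a,b$.

Fix $p,p'\in D$. Let $q\in D$, and put $v=p-q$ and $p_s=q+sv$ for $s\in[0,1]$. By Rademacher's theorem and polar coordinates about $p$, for almost every $q$ the matrix $\Gamma$ is differentiable at $p_s$ for almost every $s$. Take such a $q$ and define
$$x=g(p)-g(q),\qquad\xi_s=\Lambda(p_s)v,\qquad p_s'=f\big(g(p')-g(p)+g(p_s)\big).$$
Then $p_1'=p'$, $\dot p_s=\Gamma(p_s)\xi_s$ and $\dot p_s'=\Gamma(p_s')\xi_s$. Let $\delta_s=p_s'-p_s$ and $\phi(s)=\xi_s\cdot\delta_s$. By \eqref{WF},
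$$W(x,p')-W(x,p)=\int_0^1\phi(s)\,ds.$$
The function $\phi$ is Lipschitz. For almost every $s$, with derivatives evaluated at $p_s$,
$$\dot\xi_s\cdot\delta_s=v^\top(\partial_v\Lambda)\delta_s=v^\top(\partial_{\delta_s}\Lambda)v=-\xi_s^\top(\partial_{\delta_s}\Gamma)\xi_s.$$
Therefore, by convexity,
$$\dot\phi(s)=\xi_s^\top\big[\Gamma(p_s')-\Gamma(p_s)-\partial_{\delta_s}\Gamma(p_s)\big]\xi_s\geq0.$$
So $\int_0^1\phi\leq\phi(1)$, that is,
$$W(x,p')\leq W(x,p)+\Lambda(p)(p-q)\cdot(p'-p).$$
By continuity this holds for all $q\in D$, and $x=g(p)-g(q)$ then ranges over $\R^d$. Thus $W(x,\cdot)$ has a supporting affine function from above at every $p$, so it is concave.
\end{proof}

\begin{remark}\label{mtw}
Suppose that $F\in C^4$ and consider the transport cost $c(y,z)=-F(z-y)$. Then $\nabla_yc=p$ and $\nabla_y^2c=-\Gamma(p)$, where $p=f(z-y)$. So the convexity in (iii) says exactly that $c$ has nonnegative cross-curvature. In this smooth case the equivalence of (ii) and (iii) is \citep[Theorem 2.10 and Corollary 2.11]{KM}, and our passage from (iii) to (ii) follows their idea of working along segments in $p$. See \citep{KZ} for the K\"ahler geometry of such costs. What Theorem \ref{char} adds is the equivalence with (i) and the automatic regularity.
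\end{remark}

\begin{remark}
Execution at the post-trade price is not essential. The necessary conditions in Theorems \ref{cone}, \ref{bounded} and \ref{char} hold for any execution rule under which an order receives at least $\zeta\cdot\alpha(\zeta,p)$. The sufficiency in Theorem \ref{char} holds for any rule under which it receives at most $W(\zeta,p)$. In particular, Theorem \ref{char} also covers execution at the average price along the order.
\end{remark}

At zero cost we can also classify the domains that contain lines.

\begin{cor}\label{domains}
An open convex set $D\subset\R^d$ carries a nondegenerate impact function that is manipulation-free at cost $0$ if and only if it is the image of $\R^l\times(0,\infty)^{d-l}$ under an invertible affine map, for some $0\leq l\leq d$.
\end{cor}

\begin{proof}
For sufficiency use $p_i-\zeta_i$ in the first $l$ coordinates and $p_ie^{-\zeta_i}$ in the others. For necessity, let $L$ be the largest linear space with $D+L=D$, and let $\pi$ be the orthogonal projection onto $L^\perp$. We may assume $L\neq\R^d$. The set $D_0=\pi D$ contains no line. Hence the vectors $x\in L^\perp$ with $\inf_{q\in D}x\cdot q>-\infty$ form a cone with nonempty interior in $L^\perp$.

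For such an $x$, the function $W(x,\cdot)$ is concave and bounded below, so it is constant along $L$. Letting $\epsilon\downarrow0$ in \eqref{Q} shows that $x^\top\Gamma(p)x$ depends only on $\pi p$. A quadratic form is determined by its values on an open set. So the restriction of $\pi\Gamma(p)$ to $L^\perp$ is a function $\Gamma_0(\pi p)$.

For $\zeta\in L^\perp$, the curve $t\mapsto\pi\alpha(t\zeta,p)$ solves $\dot q=-\Gamma_0(q)\zeta$. By uniqueness, $\alpha_0(\zeta,\pi p)=\pi\alpha(\zeta,p)$ is a well-defined impact function on $D_0$. It is nondegenerate because $t\mapsto\zeta\cdot\alpha_0(t\zeta,q)$ is strictly decreasing for $\zeta\neq0$, and it satisfies (iii) of Theorem \ref{char}. Corollary \ref{nogo} now applies to $D_0$.
\end{proof}

\subsection{Optimal strategy for the execution problem}

We return to the problem of \citep{Junca}, with one asset, $D=(0,\infty)$ and $k=0$. Between trades $dP_t=\mu(P_t)dt+\sigma(P_t)dB_t$, with Lipschitz coefficients and absorption at $0$, and we set $\alpha(\zeta,0)=0$. The investor only sells, with an a.s.\ finite number of orders, and discounts at a rate $\beta>0$. Let $V(x,p)$ be the supremum of her expected discounted revenue from $x\geq0$ shares. Let $U(x,p)=x\sup_\tau\E[e^{-\beta\tau}P_\tau]$ be the value without impact. For $\alpha(\zeta,p)=pe^{-\lambda\zeta}$, Theorem 3.3 of \citep{Junca} shows that
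\begin{equation}\label{equiv}
V\equiv W\quad\text{if and only if}\quad U(x,p)\equiv xp.
\end{equation}
That is, immediate liquidation is optimal with impact exactly when it is optimal without impact.

\begin{prop}
Let $\alpha$ be a smooth nondegenerate impact function on $(0,\infty)$ that is decreasing in $\zeta$, and let $\gamma(p)=-\partial_\zeta\alpha(0,p)$. Then \eqref{equiv} holds for all $\mu$, $\sigma$ and $\beta$ if and only if $\gamma$ is convex, that is, if and only if $\alpha$ is manipulation-free at cost $0$.
\end{prop}

\begin{proof}
Uniqueness for $\dot q=-\gamma(q)$ and nondegeneracy give $\gamma>0$, so the last equivalence is Theorem \ref{char}. Splitting orders gives $V\geq W$. If $V\equiv W$, then $\E[e^{-\beta\tau}\alpha(x,P_\tau)]\leq W(x,p)/x\leq p$ for all $x>0$ and $\tau$. Letting $x\downarrow0$ gives $U\equiv xp$.

Suppose that $\gamma$ is convex and $U\equiv xp$, so that $e^{-\beta t}P_t$ is a supermartingale between trades. For $x\geq0$ the function $W(x,\cdot)$ is concave and $0\leq W(x,p)\leq xp$. So it is nondecreasing and vanishes at $0$. Hence
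$$\E[e^{-\beta\tau}W(x,P_\tau)]\leq\E[W(x,e^{-\beta\tau}P_\tau)]\leq W(x,p).$$
Use the conditional form of this inequality between orders, and \eqref{block} at orders. It follows that the expected discounted revenue of the first $n$ orders is at most $W(x,p)$. Monotone convergence gives $V\leq W$.

Suppose that $\gamma$ is not convex. Since $Q_\epsilon(1,\cdot)\to\gamma$ as $\epsilon\downarrow0$, there are $x>0$ and $0<a<p<b$ such that $W(x,p)$ lies strictly below the chord of $W(x,\cdot)$ over $[a,b]$. Take $\mu=0$ and $\sigma(p)=p$, so that $U\equiv xp$. For small $\beta$, waiting for the exit from $(a,b)$ and then selling in many pieces yields more than $W(x,p)$.
\end{proof}

\section{Impact without the composition rule}\label{general}

We now drop \eqref{comp} and keep $k=0$. Let $\alpha:\R^d\times D\to D$ be continuous with $\alpha(0,p)=p$. We assume that:
\begin{itemize}
\item $\partial_\zeta\alpha$ exists and is continuous;
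\item $\Gamma(p)=-\partial_\zeta\alpha(0,p)$ is invertible and locally Lipschitz;
\item for every $\zeta$, the solutions of $\dot q=-\Gamma(q)\zeta$ exist in $D$ for all times.
\end{itemize}
Let $\Phi(\zeta,p)$ be the solution at time $1$ with $q(0)=p$, and define $W$ by \eqref{W} with $\Phi$ in place of $\alpha$. Definition \ref{free} is unchanged.

\begin{theorem}\label{nocomp}
Under these assumptions, $\alpha$ is manipulation-free at cost $0$ if and only if both of the following hold:
\begin{enumerate}
\item[(a)] $\Phi$ is a nondegenerate impact function that satisfies the conditions of Theorem \ref{char};
\item[(b)] inequality \eqref{block} holds for $\alpha$ and this $W$.
\end{enumerate}
If moreover $D=\R^d$, then a manipulation-free $\alpha$ equals $\Phi$, and so satisfies \eqref{comp}.
\end{theorem}

\begin{proof}
Sufficiency is the argument that (ii) implies (i) in Theorem \ref{char}, which used only \eqref{block} and concavity.

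For necessity, note that $\alpha(\zeta/N,q)=q-\Gamma(q)\zeta/N+o(1/N)$ locally uniformly in $q$. So $N$ orders of size $\zeta/N$ form a convergent Euler scheme. The final price and the revenue tend to $\Phi(\zeta,p)$ and $W(\zeta,p)$, locally uniformly in $p$. Lemma \ref{path} therefore applies. Thus $\Phi$ is an impact function, and $W(\cdot,p)$ has gradient $\Phi(\cdot,p)$ and Hessian $-\Gamma(\Phi(\cdot,p))$. In particular $\Gamma$ is symmetric.

The round trip $\zeta,-\zeta$ earns $-\zeta^\top\Gamma(p)\zeta+o(|\zeta|^2)$. So $\Gamma$ is positive semidefinite, and positive definite because it is invertible. Hence $W(\cdot,p)$ is strictly concave and $\Phi$ is nondegenerate. Concavity of $W(x,\cdot)$ follows as in Theorem \ref{char}. The only change is that after the $N$ purchases the price converges to $p$ instead of being equal to $p$, which is enough by the continuity noted in Remark \ref{start}. This proves (a).

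For (b), start at $\Phi(x,p)$, buy $x$ in many pieces, place the single order $\zeta$, and sell $x-\zeta$ in many pieces. In the limit the profit is the left side of \eqref{block} minus the right side.

Finally let $D=\R^d$, and let $f=\nabla F$ be associated with $\Phi$. Write $p=f(z)$, $\alpha(\zeta,p)=f(z')$ and $w=z-\zeta-z'$. With $u=z'+\zeta-x$, inequality \eqref{block} and the convexity of $F$ give
$$w\cdot f(u)\leq F(u+w)-F(u)\leq F(z)-F(z')-\zeta\cdot f(z')\qquad\text{for all }u\in\R^d.$$
Since $f$ maps onto $\R^d$, we must have $w=0$. That is, $\alpha(\zeta,p)=\Phi(\zeta,p)$.
\end{proof}

For $\alpha(\zeta,p)=p-\chi(\zeta)$, with $\chi\in C^1$ vanishing at $0$ and having an invertible derivative there, the theorem says that $\chi$ must be linear, symmetric and positive definite. This is the conclusion of \citep{HS} in our setting.

\section{Examples}

\subsection{Impact functions}

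For one asset and $k=0$, a nondegenerate impact function is manipulation-free exactly when $\gamma$ is positive and convex. The linear and exponential impacts in \citep{Junca} are the borderline cases in which $\gamma$ is affine. The flow of $\gamma(p)=\lambda p/(1+p)$, $\lambda>0$, on $(0,\infty)$ is smooth, monotone and satisfies \eqref{comp}. Yet it admits manipulation for every volatility. So the composition rule alone does not exclude manipulation once purchases are allowed.

On $(0,\infty)^d$, the obvious extension of exponential impact is $\alpha_i(\zeta,p)=p_ie^{-(A\zeta)_i}$ with $A$ invertible. Here $\Gamma(p)=\operatorname{diag}(p)A$, which is symmetric for all $p$ only if $A$ is diagonal. So at zero cost any cross-impact of this form can be manipulated.

Cross-impact with positive prices is nevertheless possible. For $\lambda_i>0$ and $\kappa>0$, let $F(z)=\kappa^{-1}(\sum_ie^{\lambda_iz_i})^\kappa$. Its gradient is a bijection onto the orthant, and it defines
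$$\alpha_i(\zeta,p)=p_ie^{-\lambda_i\zeta_i}\left(\frac{\sum_j(p_j/\lambda_j)e^{-\lambda_j\zeta_j}}{\sum_jp_j/\lambda_j}\right)^{\kappa-1},$$
$$\Gamma(p)=\operatorname{diag}(\lambda_ip_i)+(\kappa-1)\frac{pp^\top}{\sum_jp_j/\lambda_j}.$$
The function $(\xi\cdot p)^2/\sum_j(p_j/\lambda_j)$ is convex in $p$, and for $d\geq2$ it is not affine for suitable $\xi$. So for $d\geq2$ this impact is manipulation-free at cost $0$ exactly when $\kappa\geq1$. In this family, a sale of one asset may lower the prices of the others but may not raise them.

\subsection{Price domains}

Consider a stock and a put with strike $1$. The static no-arbitrage region for their prices is
$$D=\{(p_1,p_2):(1-p_1)^+<p_2<1\}.$$
By Corollary \ref{nogo}, under a manipulation-free impact function no order can change the price of the put, not even an order in the stock. This holds for every fixed cost.

In a prediction market with $d+1$ outcomes, $D$ is the open simplex. By Theorem \ref{bounded}, every nondegenerate impact function admits manipulation, for every volatility and every fixed cost.

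Bounded portfolios are not the only obstruction. Take three claims that pay the entries of a $2\times2$ realized covariance matrix, so that $D$ is the cone of positive definite matrices. No nonzero portfolio has a bounded price. But the closure of $D$ has infinitely many extreme rays, so no nondegenerate impact function on $D$ is manipulation-free, at any fixed cost.

\section{Conclusions}

We studied permanent impact that depends on the price and is defined for all orders. When the price domain contains no line, the absence of manipulation for all volatilities forces the reachable prices to form a simplicial cone, however large the fixed cost. When the fixed cost is zero, the nondegenerate manipulation-free impact functions are exactly those with a symmetric, positive definite and convex impact matrix. In particular, a model of permanent impact on puts or binary claims has to give up one of our assumptions. It may limit positions, charge more than a fixed cost, let the impact depend on more than the current price, or restrict the dynamics between trades.

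Some questions remain open. For $k>0$ we classified the domains without lines, but not the manipulation-free impact functions on them, nor the domains that contain lines. For $d\geq2$ we do not have a local criterion for the absence of manipulation under one given volatility.

\appendix
\section{Proof of Lemma \ref{wait}}\label{app}

The weights that represent $p$ as a convex combination of the $p_i$ form a polytope. The linear function $\sum_i\theta_i\varphi(p_i)$ attains its maximum at a vertex of this polytope, and there the points with positive weight are affinely independent. So we may assume that $p_0,\dots,p_m$ are affinely independent and that all weights are positive. If $m=0$, take $T=0$. Otherwise choose affine coordinates in which $p_0=0$ and $p_1,\dots,p_m$ are the first $m$ unit vectors.

Let $Y$ start at $p$ and solve
$$dY_i=Y_i\Big(dB_i-\sum_{j=1}^mY_j\,dB_j\Big)\quad(1\leq i\leq m),\qquad dY_i=0\quad(i>m).$$
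Write this system as $dY=\sigma_0(Y)dB$. The process $Y_0=1-\sum_{i=1}^mY_i$ satisfies $dY_0=-Y_0\sum_{j=1}^mY_jdB_j$. Hence $Y_0,\dots,Y_m$ remain positive, and $Y$ stays in the simplex $S=\conv\{p_0,\dots,p_m\}\subset D$. It is a bounded martingale, so it converges and has finite quadratic variation. In particular $\int_0^\infty Y_i^2(1-Y_i)^2dt<\infty$ for $1\leq i\leq m$, so the limit is a vertex of $S$. By the martingale property it equals $p_i$ with probability $\theta_i$. Choose $T<\infty$ with
$$\E[\varphi(Y_T)]\geq\sum_i\theta_i\varphi(p_i)-\epsilon/2.$$

Let $G$ be an open convex neighborhood of $S$ with compact closure in $D$. For $\eta>0$ the $d\times(m+d)$ matrix $(\sigma_0,\eta I)$ is a volatility. Let $P^\eta$ be the corresponding price started at $p$, with its first $m$ Brownian motions equal to those that drive $Y$. Since $\sigma_0$ is Lipschitz on $\bar G$, Doob's and Gronwall's inequalities give
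$$\E\Big[\sup_{t\leq T\wedge\tau_G}|P^\eta_t-Y_t|^2\Big]\leq c\,\eta^2$$
for a constant $c$ independent of $\eta$. As $S$ has positive distance from $\partial G$, the probability that $\tau_G\leq T$ tends to $0$ with $\eta$. Therefore $\E[\varphi(P^\eta_{T\wedge\tau_G})]\to\E[\varphi(Y_T)]$, and a small $\eta$ gives the result. \qed

\end{document}
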